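# A Convex Ranking Loss That Recovers Optimal Policies in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Long-term Performance Theorem of Lin and Zhou (2019) reduces reinforcement learning to supervised learning on near-optimal trajectories. It assumes that some policy generates exactly those trajectories, uniformly. With random transitions this assumption usually fails, and the learned policy can be exponentially worse than optimal. We remove the assumption by constructing an explicit trajectory loss that is jointly convex in the relative action values, with one score per state and action. The loss depends only on the horizon and the number of actions. If optimal actions are unique, each minimizer orders the actions exactly as the optimal action values do, however small the gaps are. An arbitrarily small linear tie-breaking term gives exact optimality in every finite MDP. Minimizing the loss maximizes a concave lower bound on long-term performance that is tight at the optimum. We also treat continuous state spaces and prove a sample complexity bound that does not involve the number of states.

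## 1 Introduction

Reinforcement learning (RL) is easier to stabilize when it can be posed as supervised learning on stored data. The target stays fixed, old samples remain usable, and a convex loss has no spurious local minima. The difficulty is to find a supervised problem whose solution is an optimal policy.

Lin and Zhou (2019) proposed learning only the order of the actions, from a buffer of near-optimal trajectories. Their main theorem shows that maximum likelihood on this buffer maximizes a lower bound on long-term performance and preserves optimality. It requires a *uniformly near-optimal policy* (UNOP), that is, a policy whose trajectory is uniform on the near-optimal set. Such a policy never fails. The authors verify its existence for a class of deterministic MDPs and name it as the main theoretical uncertainty of their method.

Without a UNOP, the likelihood credits an action for all of its successful continuations, whereas optimal control should count only the best continuation policy. One can correct this by crediting an action only when the later actions agree with the learned ranking. That condition, however, makes the objective discontinuous and nonconvex.

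We show that the correction can be made without losing convexity. We pass the scores of each step through a soft ranking operator whose temperature is set by the margins of the later steps. The temperature vanishes wherever the agreement condition jumps, which lets a symmetric penalty restore convexity. At a tie between two actions, the slope of the loss depends on neither the temperature nor the penalty. The learned order therefore has no bias.

The result is a single convex off-policy problem that preserves optimality under arbitrary dynamics (Theorem 3). It also recovers the whole optimal ranking. To our knowledge, no published convex loss on state-indexed scores has this guarantee. The constant in our lower bound is exponential in the horizon, and we do not address exploration.

## 2 Related works

**RL as Supervised Learning.** Imitating good outcomes is known to be suboptimal in stochastic environments (Brandfonbrener et al., 2022). Russo (2026) shows that one round of it is a conservative policy improvement step. Repeating the step converges to an optimal policy (Štrupl et al., 2022), with explicit rates due to Brun and Sun (2026), but each round is on-policy. Our reduction uses one data distribution and one minimization. The linear program of Manne (1960) is also convex, but its constraints contain the transition kernel.

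**Surrogate Losses for Sequential Decisions.** Policy search by dynamic programming (Bagnell et al., 2003) and backward outcome weighted learning (Zhao et al., 2015) solve one classification problem per step. Our agreement condition comes from the latter. Zhao et al. also proposed a single convex hinge loss for all steps. The closest work is that of Laha et al. (2024, 2025). They prove that this hinge loss and broad classes of smooth convex losses are not Fisher consistent, even for two steps, and they construct consistent losses that are nonconvex. Our loss is convex and nonsmooth. Their notion of consistency also covers tied optimal actions, for which we use a tie-breaking term.

**Ranking and Calibration.** Soft ranking by projection onto the permutahedron is due to Blondel et al. (2020). Reading the sign of a minimizer from the derivative at zero is the classical calibration argument (Bartlett et al., 2006). Adding a convex function to dominate unwanted curvature is standard for differences of convex functions (Hartman, 1959). Our contribution is the score-dependent temperature and the proof that these ingredients combine without bias.

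## 3 Notations and Problem Setting

We consider an MDP with horizon $T$ and actions $1,\dots,m$, where $m\ge2$. The state records the time, so $\mathcal S$ is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_T$. It is finite except in Theorem 4. For a trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$, let
$$p_d(\tau)=p(s_1)\prod_{t<T}p(s_{t+1}\mid s_t,a_t),\qquad w(\tau)=\prod_{t=1}^T w(s_t,a_t),$$
where $w(s,a)\ge0$. The *long-term performance* is $J(\pi)=\mathbf E_\pi w(\tau)$. We assume that its maximum $J^*$ is positive.

The product form covers the shaped reward $\mathbf 1\{r(\tau)\ge c\}$ of Lin and Zhou, and also a nonnegative return $r(\tau)$. For both, record the collected reward in the state and put the whole weight on the last step.

Define
$$Q^*(s,a)=w(s,a)\,\mathbf E\big[\max_bQ^*(s',b)\mid s,a\big],\qquad W(s)=\sum_a w(s,a)\,\mathbf E\big[W(s')\mid s,a\big],$$
with both expectations read as $1$ at step $T$. Define $Q^\pi$ like $Q^*$, with $b=\pi(s')$. An action is *optimal* at $s$ if it maximizes $Q^*(s,\cdot)$.

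The *buffer distribution* is
$$q(\tau)=p_d(\tau)w(\tau)/Z,\qquad Z=\sum_{s\in\mathcal S_1}p(s)W(s).$$
For the shaped reward, $q$ is the law of a near-optimal trajectory found by random exploration. Any agent with known positive action probabilities gives the same expectations, up to the factor $Z$, when $\tau$ is weighted by $w(\tau)$ over the product of those probabilities.

Let $q(s)$ be the probability that $\tau$ contains $s$, and call $s$ *visited* if $q(s)>0$. For a deterministic policy $\pi$, let $E_\pi(s,a)$ be the event that $\tau$ contains $(s,a)$ and follows $\pi$ afterwards. For visited $s$,
$$J(\pi)=Z\,q(\tau\text{ follows }\pi),\qquad \frac{q(E_\pi(s,a))}{q(s)}=\frac{Q^\pi(s,a)}{W(s)}. \tag{1}$$
The first identity is immediate. The second holds because $p_dw$ factorizes at $s$ and the sum over prefixes cancels.

| Notation | Definition |
|---|---|
| $\lambda(s,a)$ | Relative action value, or score. Along $\tau$, $\lambda_t=\lambda(s_t,\cdot)\in\mathbb R^m$. |
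| $\pi_\lambda$ | Greedy policy of $\lambda$, with any fixed rule for ties. |
| $\nu(s,a)$ | $Q^*(s,a)/W(s)\in[0,1]$, for visited $s$. |
| $\Delta$ | Smallest positive value of $\max_b\nu(s,b)$ or $\max_b\nu(s,b)-\nu(s,a)$, over visited $s$ and all $a$. |
| $e_a$ | The $a$-th coordinate vector. |

At each visited state, $\max_b\nu(s,b)>0$. Summing over initial states therefore gives $\Delta Z\le J^*$.

## 4 Convex Ranking Loss

Fix
$$\rho=1+\frac1T,\qquad K=m^3T^2,\qquad v=\Big(a-\frac{m+1}2\Big)_{a=1}^m .$$
Let $\mathcal P$ be the permutahedron, the convex hull of all permutations of $v$.

**Definition 1 (Gate and temperature).** For $x\in\mathbb R^m$ with sorted entries $x_{(1)}\ge\dots\ge x_{(m)}$, let
$$U(x)=\sum_{j=2}^m\big(x_{(1)}-x_{(j)}\big)^{-\rho},$$
with $U(x)=\infty$ if $x_{(1)}=x_{(2)}$. The *temperature* at step $t$ is
$$y_t=\Big(1+\sum_{k>t}U(\lambda_k)\Big)^{-1}\in[0,1].$$
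The *gate* $I_t$ is $1$ if $a_k$ is the unique maximizer of $\lambda_k$ for every $k>t$, and $0$ otherwise. In particular $y_T=I_T=1$.

**Definition 2 (Convex ranking loss).** For a tie-breaking weight $\xi\in[0,1/m]$, let
$$\ell_\xi(\lambda;\tau)=\sum_{t=1}^T\Big[F_t+K\,\Omega(\lambda_t)-\xi\langle v,\lambda_t\rangle\Big],$$
where
$$F_t=\max_{u\in\mathcal P}\Big\{\langle u,\lambda_t\rangle-y_t\big(I_tu_{a_t}+\tfrac12\|u\|^2\big)\Big\},\qquad \Omega(x)=\sum_{i<j}|x_i-x_j|^\rho .$$

The loss uses only the actions taken and the score differences within each step. When $y_t>0$, the maximizer in $F_t$ is the projection of $\lambda_t/y_t-I_te_{a_t}$ onto $\mathcal P$, which takes $O(m\log m)$ time (Blondel et al., 2020). The gate and temperature are functions of the scores and are not frozen during optimization.

**Theorem 1 (Convexity).** For every $\tau$, the function $\ell_\xi(\lambda;\tau)-\frac K2\sum_t\Omega(\lambda_t)$ is jointly convex in $(\lambda_1,\dots,\lambda_T)$. In particular, so is $\ell_\xi$.

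**Lemma 2 (Slope at a tie).** Fix $\tau$, a step $t$ and actions $i\ne j$. Suppose that $\lambda_t(i)=\lambda_t(j)$ and $y_t>0$. Let $\ell(\theta)$ be the loss after adding $\frac\theta2(e_i-e_j)$ to $\lambda_t$, and let
$$G=I_t\big(\mathbf 1\{a_t=i\}-\mathbf 1\{a_t=j\}\big)+\xi(i-j).$$
Then, for all real $\theta$,
$$\Big|\ell(\theta)-\ell(0)+\frac\theta2G\Big|\le\min\Big\{\frac{\theta^2}{4y_t},\,m|\theta|\Big\}+2Km|\theta|^\rho .$$

The proofs are in Appendices A and B. Lemma 2 gives $\ell'(0)=-G/2$. Thus each trajectory with an open gate casts one vote for its action, whatever its temperature. Earlier steps contribute nothing to this slope, although their terms depend on $\lambda_t$. This is what allows many histories to share one state's scores.

## 5 Exact off-policy learning as supervised learning

We first show how much maximum likelihood can lose without a UNOP.

**Example.** Chain $k$ copies of the following block. At the entry, action 1 leads to a state $A$ and action 2 to a state $B$. At $A$, action 1 reaches the next entry and action 2 fails. At $B$, either action reaches the next entry with probability $3/4$ and otherwise fails. A trajectory is near-optimal if it never fails, so $J^*=1$.

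Maximum likelihood moves to $B$ with probability $3/5$ under $q$, and with probability $2/3$ under the uniform law on near-optimal trajectories. Whether the fitted policy is sampled or used greedily, its performance is at most $(17/20)^k$.

Our supervised problem is to minimize
$$L(\lambda)=\mathbf E_{\tau\sim q}\,\ell_\xi(\lambda;\tau).$$
For $\gamma\in(0,1]$, write $C_\gamma=(32m^4T^2/\gamma)^{5T}$.

**Theorem 3 (Exact Long-term Performance Theorem).** Consider any MDP of Section 3, and either of the following cases:

- **(a)** $0<\xi\le\Delta/m$. Put $\gamma=\xi$.
- **(b)** $\xi=0$, and each visited state has a unique optimal action. Put $\gamma=\Delta$.

Then $L$ is convex and attains its minimum $L^*$, and the following hold.

1. At each visited state, every minimizer $\lambda^*$ orders the actions as $\nu(s,a)+\xi a$ does. In case (b), this means
$$\operatorname{sign}\big(\lambda^*(s,i)-\lambda^*(s,j)\big)=\operatorname{sign}\big(Q^*(s,i)-Q^*(s,j)\big)\quad\text{for all }i,j.$$
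2. Every minimizer satisfies $J(\pi_{\lambda^*})=J^*$.
3. For every $\lambda$,
$$J(\pi_\lambda)\ \ge\ J^*\Big[1-C_\gamma\big(L(\lambda)-L^*\big)\Big]. \tag{2}$$

The proof is in Appendix C. The right side of (2) is concave in $\lambda$ and has maximum $J^*$. Maximizing it is the supervised problem, which requires no knowledge of $J^*$ or $C_\gamma$.

**Remark 1 (The UNOP case).** Suppose that a UNOP $\pi_*$ exists, and take $w(s,a)=\pi_*(a\mid s)$. Then $q$ is the uniform law on near-optimal trajectories, which is the buffer of Lin and Zhou. By Theorem 3, $\pi_{\lambda^*}$ chooses an action with $\pi_*(a\mid s)>0$ at every state that $\pi_*$ reaches. It therefore produces a near-optimal trajectory with probability one. We thus recover their optimality conclusion on their data, without importance weights and without adding the reward to the state.

**Remark 2 (Ties).** Case (a) places no condition on the MDP, but the admissible range of $\xi$ depends on it. On a sample of size $n$, the choice $\xi=1/(mn)$ needs no knowledge of the MDP (Theorem 6). We make no claim for $\xi=0$ when optimal actions tie.

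The loss $\ell_0$ is not tuned to a gap. It therefore also works in continuous state spaces, where gaps are usually not bounded away from zero.

**Theorem 4 (General state spaces).** Let the layers be standard Borel spaces, and let $w$ be bounded and measurable. Let $q$ be the trajectory law under uniformly random actions, reweighted by $w(\tau)$. Suppose that, $q$-almost surely, each $s_t$ has a unique optimal action. Take $\xi=0$.

Then $L$ attains its minimum $L^*$ over measurable scores. For every minimizer, $q$-almost surely,
$$Q^*(s_t,i)>Q^*(s_t,j)\quad\Longrightarrow\quad\lambda^*(s_t,i)>\lambda^*(s_t,j).$$
Moreover, $L(\lambda^{(n)})\to L^*$ implies $J(\pi_{\lambda^{(n)}})\to J^*$.

The proof is in Appendix D.

## 6 An algorithm for replay buffers

For the shaped reward, the reduction has two stages.

**Exploration.** Run random exploration until $n$ near-optimal trajectories have been stored. Keep duplicates, since their frequencies carry the information about the transitions.

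**Supervision.** Minimize the average of $\ell_\xi$ over the buffer, with $\xi=1/(mn)$. Return the greedy policy.

An empirical distribution need not be Markov, so we describe the minimizer for an arbitrary distribution $\mu$ on trajectories. Working backwards over the states with $\mu(s)>0$, define
$$N(s,a)=\frac{\mu(E_\sigma(s,a))}{\mu(s)}+\xi a,\qquad \sigma(s)\in\arg\max_aN(s,a).$$
This is well defined because $E_\sigma(s,a)$ involves $\sigma$ only at later steps. Let $L_\mu=\mathbf E_\mu\ell_\xi$.

**Theorem 5 (Ranking on an arbitrary buffer).** Let $\gamma\in(0,1]$. Suppose that $N(s,\sigma(s))\ge N(s,a)+\gamma$ whenever $\mu(s)>0$ and $a\ne\sigma(s)$. Then $L_\mu$ attains its minimum $L_\mu^*$. At each such state, every minimizer $\lambda^*$ orders the actions as $N(s,\cdot)$ does, and
$$|\lambda^*(s,i)-\lambda^*(s,j)|\le\big(|N(s,i)-N(s,j)|/K\big)^T\le1. \tag{3}$$
For every $\lambda$,
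$$\mu\big(\pi_\lambda(s_t)\ne\sigma(s_t)\text{ for some }t\big)\le\gamma\,C_\gamma\big(L_\mu(\lambda)-L_\mu^*\big). \tag{4}$$

The proof is in Appendix C. On a buffer of size $n$, distinct values of $\mu(E_\sigma(s,a))/\mu(s)$ at a state differ by at least $1/n$. With $\xi=1/(mn)$, the hypothesis therefore always holds with $\gamma=\xi$, and $\sigma(s)$ maximizes $\mu(E_\sigma(s,a))$.

By (4), an optimization error of at most $1/C_\gamma=2^{-O(T\log(mTn))}$ leaves a disagreement probability below $1/n$. That accuracy thus recovers $\sigma$ on the whole buffer.

## 7 Sample Complexity and Generalization Performance

In this section the buffer consists of $n$ independent draws from $q$, and $\delta\in(0,1)$. The proofs are in Appendix E.

### 7.1 Unrestricted scores

**Theorem 6 (Exact recovery in every finite MDP).** Let $\hat\lambda$ minimize the empirical loss with $\xi=1/(mn)$. Let $q_{\min}$ be the smallest positive $q(s)$. If
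$$n\ge\frac{2}{(q_{\min}\Delta)^2}\log\frac{2|\mathcal S|\,m^{|\mathcal S|+1}}{\delta},$$
then $J(\pi_{\hat\lambda})=J^*$ with probability at least $1-\delta$.

### 7.2 Function approximation

**Theorem 7 (Generalization performance).** Take $\xi$ and $\gamma$ as in Theorem 3. Let $\mathcal H$ be a finite class of scores with values in $[0,1]$, and let $\hat\lambda$ minimize the empirical loss over $\mathcal H$. With probability at least $1-\delta$,
$$\frac{J(\pi_{\hat\lambda})}{J^*}\ge1-C_\gamma\Big[3\big(\min_{\mathcal H}L-L^*\big)+\frac{160\,m^5T^4}{n}\log\frac{2|\mathcal H|}\delta\Big].$$

Like the bound of Lin and Zhou, this does not involve the number of states. Theirs assumes a deterministic uniformly optimal policy. Ours allows arbitrary dynamics and pays the factor $C_\gamma$. Under their assumption that factor disappears.

**Corollary 8 (Deterministic buffers).** Let $\xi=0$. Suppose that all trajectories in the support of $q$ follow one deterministic policy, and that $\mathcal H$ contains a minimizer of $L$. Then $n\ge\epsilon^{-1}\log(|\mathcal H|/\delta)$ trajectories give $J(\pi_{\hat\lambda})\ge(1-\epsilon)J^*$ with probability at least $1-\delta$.

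This rate is already known for behavior cloning of a deterministic expert (Foster et al., 2024). The corollary shows that our loss retains it.

## 8 Conclusions

One convex supervised problem on near-optimal trajectories determines an optimal policy under arbitrary stochastic dynamics, with no UNOP. When optimal actions are unique, a fixed loss recovers the entire optimal ranking.

Three limitations remain. Outside the UNOP case, the exploration probabilities must be known. Convexity is in the scores, so it passes to linear models but not to general networks. Finally, (3) shows that the margins of our minimizer are exponentially small in $T$. We do not know whether another convex loss can achieve (2) with a constant polynomial in $m$, $T$ and $1/\gamma$.

## Appendix A. Proof of Theorem 1

For $u\in\mathcal P$, put
$$h_{t,u}=y_t\big(I_tu_{a_t}+\tfrac12\|u\|^2\big),\qquad R_t=\sum_{k>t}\Omega(\lambda_k).$$
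We have $|u_a|\le m/2$ and $\|u\|^2\le\|v\|^2\le m^3/12$. Since $m\ge2$,
$$\big|I_tu_{a_t}+\tfrac12\|u\|^2\big|\le m^3/6. \tag{5}$$

**Lemma 9.** The function $h_{t,u}$ is differentiable in the scores, and both functions $\frac K{2T}R_t\pm h_{t,u}$ are convex.

*Proof.* Where $y_t>0$, every later step has a unique top action. There $I_t$ is locally constant and $y_t$ is smooth. Where $y_t=0$, some later step has a tie at the top. At distance $\varepsilon$ from such a point, the top gap at that step is at most $2\varepsilon$, so $y_t\le(2\varepsilon)^\rho$. Since $\rho>1$, both $y_t$ and $h_{t,u}$ are differentiable there with zero gradient.

Now work off the hyperplanes $\lambda_k(i)=\lambda_k(j)$. Locally $y_t=1/A$, where $A=1+\sum_ld_l^{-\rho}$. The $d_l>0$ are the gaps between the top score and the other scores at the later steps, and they are linear functions of the scores.

Differentiate along a line, and put $S=\sum_ld_l^{-\rho-2}\dot d_l^{\,2}$. Then $\ddot A=\rho(\rho+1)S$, and Cauchy–Schwarz gives $\dot A^2\le\rho^2AS$. Since $\ddot y_t=-y_t^2\ddot A+2y_t^3\dot A^2$,
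$$-\rho(\rho+1)\,y_t^2S\le\ddot y_t\le\rho(\rho-1)\,y_t^2S.$$
Each $d_l^\rho$ is at least $y_t$ and is a distinct summand of $R_t$. Hence
$$y_t^2S\le\sum_ld_l^{\rho-2}\dot d_l^{\,2}\le\frac{\ddot R_t}{\rho(\rho-1)}.$$
It follows that $|\ddot y_t|\le\frac{\rho+1}{\rho-1}\ddot R_t=(2T+1)\ddot R_t\le3T\ddot R_t$. By (5), $|\ddot h_{t,u}|\le\frac K{2T}\ddot R_t$.

Take a line contained in none of the hyperplanes. On it, $\frac K{2T}R_t\pm h_{t,u}$ is differentiable and has nonnegative second derivative outside finitely many points. It is therefore convex on that line. Continuity extends the convexity inequality to all segments. ∎

By Lemma 9,
$$F_t+\frac K{2T}R_t=\max_{u\in\mathcal P}\Big\{\langle u,\lambda_t\rangle+\frac K{2T}R_t-h_{t,u}\Big\}$$
is a maximum of convex functions. In the sum over $t$, each $\Omega(\lambda_k)$ has coefficient at most $K/2$. Thus $\sum_tF_t+\frac K2\sum_t\Omega(\lambda_t)$ is convex. Adding the linear tie-breaking term proves Theorem 1. ∎

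## Appendix B. Proof of Lemma 2

Let $\Pi$ denote Euclidean projection onto $\mathcal P$.

**Lemma 10.** If $|x_i-x_j|\le1$, then $\Pi(x)_i-\Pi(x)_j=x_i-x_j$.

*Proof.* Let $P$ be the orthogonal projection onto the affine hyperplane $\{u:u_i-u_j=x_i-x_j\}$, which contains $x$. Every vertex $u$ of $\mathcal P$ has $|u_i-u_j|\ge1$. So $P(u)$ lies on the segment between $u$ and the vertex obtained by swapping its entries $i$ and $j$. As $P$ is affine, $P(\mathcal P)\subseteq\mathcal P$.

Also $\|P(\Pi(x))-x\|\le\|\Pi(x)-x\|$. The nearest point of $\mathcal P$ is unique, so $P(\Pi(x))=\Pi(x)$. ∎

Write $x(\theta)=\lambda_t+\frac\theta2(e_i-e_j)$. The terms $F_k$ with $k>t$ do not depend on $\theta$. The tie-breaking term changes by exactly $-\frac\theta2\xi(i-j)$. We treat the other terms in turn.

**The current step.** As a function of $x$, $F_t$ has gradient $\Pi(x/y_t-I_te_{a_t})$, which is $1/y_t$-Lipschitz. At $\theta=0$, entries $i$ and $j$ of the projected argument differ by
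$$-I_t\big(\mathbf 1\{a_t=i\}-\mathbf 1\{a_t=j\}\big)\in\{-1,0,1\}.$$
By Lemma 10, the derivative of $F_t$ at $\theta=0$ is half this number. The first-order remainder is at most $\|x(\theta)-x(0)\|^2/(2y_t)=\theta^2/(4y_t)$. It is also at most $m|\theta|$, since $|u_i-u_j|\le m-1$ on $\mathcal P$.

**The penalty.** For real $b$ and $z$, concavity and subadditivity of the power $\rho/2\le1$ give
$$|b+z|^\rho+|b-z|^\rho\le2(b^2+z^2)^{\rho/2}\le2|b|^\rho+2|z|^\rho.$$
Apply this with $z=\theta/2$ to the pairs $\{i,l\}$ and $\{j,l\}$, for each $l\ne i,j$. Including the pair $\{i,j\}$, we get
$$\omega(\theta):=\Omega(x(\theta))-\Omega(x(0))\le(m-1)|\theta|^\rho.$$
The function $\omega$ is even, convex and differentiable. Hence $\omega\ge0$ and $\omega'(0)=0$.

**Earlier steps.** Let $k<t$. Since $U$ is symmetric, $y_k$ is even in $\theta$. If $y_k>0$ at $\theta=0$, then $I_k$ is locally constant, so $h_{k,u}$ has derivative zero there. If $y_k=0$, the derivative is zero by the proof of Lemma 9.

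The convex functions $\frac K{2T}\omega\pm h_{k,u}$ are therefore minimized at $\theta=0$. This gives
$$|h_{k,u}(\theta)-h_{k,u}(0)|\le\frac K{2T}\,\omega(\theta)\qquad\text{for all }u\in\mathcal P.$$
Taking the maximum over $u$ shows that the same bound holds for $F_k$.

The penalty and all earlier steps together change by at most $\frac32K\omega(\theta)\le2Km|\theta|^\rho$. Adding the contributions proves Lemma 2. ∎

## Appendix C. Proofs of Theorems 5 and 3

### C.1 Proof of Theorem 5

**Existence.** The loss is unchanged when a constant is added to all scores of a state, so we may center them. Since $0\in\mathcal P$, each $F_t$ is nonnegative. The penalty grows superlinearly on centered vectors. Thus $L_\mu$ is continuous and coercive in the centered scores of states with $\mu(s)>0$, and it attains its minimum. Let $\lambda^*$ be any minimizer.

**Order and margins.** Put
$$\eta=\frac\gamma{32Km},\qquad b_t=2T\rho^{T-t}-T,\qquad\beta_t=\eta^{b_t}.$$
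Then $C_\gamma=\eta^{-5T}$, $\beta_1\le\dots\le\beta_T=\eta^T$, and $\beta_t=\eta\beta_{t+1}^\rho$. We prove by backward induction on $t$ that the order statement and (3) hold on $\mathcal S_t$, together with
$$\lambda^*(s,\sigma(s))-\lambda^*(s,j)\ge\beta_t\qquad\text{for all }j\ne\sigma(s). \tag{6}$$

Fix $s\in\mathcal S_t$ with $\mu(s)>0$, and a trajectory through $s$ in the support of $\mu$. By the induction hypothesis, $I_t$ indicates that it follows $\sigma$ after step $t$. Moreover,
$$y_t\ge\frac{\beta_t}{\eta mT}. \tag{7}$$
For $t<T$, this follows from $1/y_t\le1+(m-1)(T-1)\beta_{t+1}^{-\rho}\le mT\beta_{t+1}^{-\rho}$. For $t=T$, it follows from $y_T=1$.

Fix $i\ne j$, and put $\Gamma=N(s,i)-N(s,j)$. Vary the difference $\theta=\lambda(s,i)-\lambda(s,j)$, keeping the sum of these two scores and all other scores as in $\lambda^*$. Let $f(\theta)$ be the expected loss given that $\tau$ contains $s$. This function is convex and is minimized at $\theta^*=\lambda^*(s,i)-\lambda^*(s,j)$.

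The conditional mean of $G$ in Lemma 2 is $\Gamma$. With (7), that lemma gives
$$\Big|f(\theta)-f(0)+\frac{\Gamma\theta}2\Big|\le\frac{\eta mT\,\theta^2}{4\beta_t}+2Km|\theta|^\rho. \tag{8}$$
In particular $f'(0)=-\Gamma/2$. By Theorem 1, $f(\theta)-\frac K2|\theta|^\rho$ is convex, and it has the same derivative at zero. Hence
$$0\ge f(\theta^*)-f(0)\ge-\frac{\Gamma\theta^*}2+\frac K2|\theta^*|^\rho. \tag{9}$$

If $\Gamma=0$, then (9) forces $\theta^*=0$. If $\Gamma\ne0$, then $\theta^*\ne0$ because $f'(0)\ne0$, and (9) forces $\Gamma\theta^*>0$. This proves the order statement. Inequality (9) also gives $|\theta^*|\le(|\Gamma|/K)^T$. Since $|\Gamma|\le2<K$, this proves (3).

Now take $i=\sigma(s)$, so that $\Gamma\ge\gamma$, and set $\theta=2\beta_t$. We have $\theta^{1/T}\le2\eta$. The right side of (8) is therefore at most
$$\theta\big(\eta mT/2+4Km\eta\big)\le\theta\gamma/4.$$
Consequently
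$$f(0)-\frac{\Gamma\theta^*}2\le f(\theta^*)\le f(\theta)\le f(0)-\frac{\Gamma\theta}4.$$
Thus $\theta^*\ge\theta/2=\beta_t$. This proves (6) and completes the induction.

**Excess loss.** Let
$$D(z,z^*)=|z|^\rho-|z^*|^\rho-\rho\operatorname{sign}(z^*)|z^*|^{\rho-1}(z-z^*)\ge0,$$
and write $\lambda_{t,ij}=\lambda_t(i)-\lambda_t(j)$. For $\alpha\in(0,1)$, put $\lambda^\alpha=(1-\alpha)\lambda^*+\alpha\lambda$. Theorem 1 and $L_\mu(\lambda^\alpha)\ge L_\mu^*$ imply
$$\alpha\big(L_\mu(\lambda)-L^*_\mu\big)\ge\frac K2\,\mathbf E_\mu\sum_t\Big[(1-\alpha)\Omega(\lambda_t^*)+\alpha\Omega(\lambda_t)-\Omega(\lambda_t^\alpha)\Big].$$
Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives
$$L_\mu(\lambda)-L_\mu^*\ge\frac K2\,\mathbf E_\mu\sum_t\sum_{i<j}D(\lambda_{t,ij},\lambda^*_{t,ij}). \tag{10}$$

The value of $D$ is unchanged when both arguments are negated, so each pair may be oriented either way. Suppose that $j=\pi_\lambda(s_t)$ differs from $i=\sigma(s_t)$. Then $\lambda_{t,ij}\le0$, while $\lambda^*_{t,ij}\ge\beta_1$ by (6). Hence
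$$\frac K2D(\lambda_{t,ij},\lambda^*_{t,ij})\ge\frac K2(\rho-1)(\lambda^*_{t,ij})^\rho\ge(\lambda^*_{t,ij})^\rho\ge\beta_1^\rho. \tag{11}$$
Since $\rho^T<3$, we have $\rho b_1=2T\rho^T-T-1\le5T-1$. Therefore $\beta_1^{-\rho}\le\eta\,C_\gamma\le\gamma\,C_\gamma$. Combining (10) and (11) proves (4). ∎

### C.2 Proof of Theorem 3

Convexity follows from Theorem 1. Take $\mu=q$. We show by backward induction that $\sigma$ chooses an optimal action at every visited state.

Suppose this holds after step $t$. Changing $\sigma$ at unvisited states does not change $q(E_\sigma(s,a))$, so we may take it to be optimal there too. By (1), $N(s,a)=\nu(s,a)+\xi a$ at every visited $s\in\mathcal S_t$.

In case (b), the optimal action leads all others by at least $\Delta$. In case (a), the optimal action of largest index leads the other optimal actions by at least $\xi$. It leads each suboptimal action by at least $\Delta-(m-1)\xi\ge\xi$.

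This completes the induction and verifies the hypothesis of Theorem 5 with the stated $\gamma$. Existence and part 1 follow. By (1), $J(\sigma)=J^*$. Using (1), (4) and $\gamma Z\le\Delta Z\le J^*$,
$$J(\pi_\lambda)\ge J^*-Z\,q\big(\pi_\lambda(s_t)\ne\sigma(s_t)\text{ for some }t\big)\ge J^*-J^*C_\gamma\big(L(\lambda)-L^*\big).$$
This proves part 3, and part 2 follows by taking $\lambda=\lambda^*$. ∎

## Appendix D. Proof of Theorem 4

The identities (1) remain valid. The second is now a conditional probability given $s_t=s$, and holds for almost every $s$.

**Existence.** Center the scores. On centered vectors, $\Omega$ lies between positive multiples of $\|\cdot\|^\rho$. Also $0\le F_t\le\|v\|\|\lambda_t\|+m$. Thus $L$ is finite exactly on the space of centered scores with $\sum_t\mathbf E_q\|\lambda_t\|^\rho<\infty$. This Banach space is reflexive because $\rho>1$. On it, $L$ is convex, coercive and locally bounded, hence continuous. It therefore has a minimizer. Let $\lambda^*$ be any minimizer.

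**Order.** Suppose the order statement holds after step $t$. Then, almost surely, $y_t>0$ and $I_t$ indicates that all later actions are optimal. Fix $i\ne j$. For $s\in\mathcal S_t$, vary the difference $\theta$ as in Appendix C. Let $f_s(\theta)$ be the conditional mean of $\ell(\theta)-\ell(0)$ given $s_t=s$.

After division by $|\theta|\le1$, the remainder in Lemma 2 is bounded by $m+2Km$ and tends to zero with $\theta$. By dominated convergence, for almost every $s$,
$$f_s'(0)=-\tfrac12\big(\nu(s,i)-\nu(s,j)\big).$$

Suppose that $\nu(s,i)>\nu(s,j)$ and $\theta^*(s)\le0$ on a set of positive probability. On this set, convexity gives $f_s(\theta^*(s))\ge0$. For some integer $k$, we have $f_s(1/k)<0$ on a subset of positive probability. Replacing $\theta^*(s)$ by $1/k$ on that subset lowers $L$, a contradiction. This completes the induction.

**Minimizing sequences.** Inequality (10) still holds, by Fatou's lemma. Let $M(\tau)$ be the smallest gap between the top two entries of $\lambda_t^*$ along $\tau$. It is almost surely positive. For each $\beta>0$, inequality (10) and the first two inequalities in (11) give
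$$q\big(\pi_\lambda(s_t)\text{ is suboptimal for some }t\big)\le q(M<\beta)+\beta^{-\rho}\big(L(\lambda)-L^*\big).$$
Let $L(\lambda)\to L^*$ and then $\beta\downarrow0$. By (1), $J(\pi_\lambda)\to J^*$. ∎

## Appendix E. Proofs for Section 7

### E.1 Proof of Theorem 6

Let $\hat q$ be the empirical distribution. There are at most $|\mathcal S|m^{|\mathcal S|+1}$ events $E_\pi(s,a)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they all satisfy
$$|\hat q(E_\pi(s,a))-q(E_\pi(s,a))|<q_{\min}\Delta/2.$$

Let $\sigma$ be the policy of Section 6 for $\mu=\hat q$, extended arbitrarily outside the buffer. Suppose it is optimal at all visited states after step $t$, and let $s\in\mathcal S_t$ be visited. As in Appendix C.2, $q(E_\sigma(s,a))=q(s)\nu(s,a)$.

Each optimal action therefore has a positive empirical count, and this count exceeds that of every suboptimal action. So $s$ occurs in the buffer and $\sigma(s)$ is optimal. By induction this holds at every visited state. Theorem 5 gives $\pi_{\hat\lambda}=\sigma$ on these states, and (1) finishes the proof. ∎

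### E.2 Proof of Theorem 7

By (3), we may choose a minimizer $\lambda^*$ with values in $[0,1]$. Fix $\lambda\in\mathcal H$, and put $X=\ell_\xi(\lambda;\tau)-\ell_\xi(\lambda^*;\tau)$. For $k=1,2$, let
$$D_k=\sum_t\sum_{i<j}|\lambda_{t,ij}-\lambda^*_{t,ij}|^k.$$
Then $D_1\le m^2T$ and $D_1^2\le m^2TD_2$. We bound the three parts of $X$.

- Every vertex $u$ of $\mathcal P$ satisfies $\langle u,x\rangle=\frac12\sum_{i<j}\pm(x_i-x_j)$ for suitable signs. So the linear parts of the $F_t$ and the tie-breaking terms contribute at most $D_1$ in total.
- Where $y_t>0$, we have $0\le\partial y_t/\partial d_l=\rho y_t^2d_l^{-\rho-1}\le\rho y_t^{1-1/\rho}\le2$. Elsewhere $h_{t,u}$ has zero gradient. By (5) and the mean value theorem, the terms $h_{t,u}$ contribute at most $m^3TD_1/3$.
- The penalties contribute at most $2KD_1$.

Hence $|X|\le3KD_1$. On $[-1,1]$, the function $|z|^\rho$ is $1/T$-strongly convex, so (10) gives $\mathbf EX\ge\frac K{4T}\mathbf ED_2$. With $B=36m^5T^4$, we obtain
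$$\mathbf EX^2\le B\,\mathbf EX,\qquad|X-\mathbf EX|\le B/6.$$

Put $\Lambda=\log(2|\mathcal H|/\delta)$, and let $\bar X$ be the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\lambda\in\mathcal H$ satisfies
$$|\bar X-\mathbf EX|\le\sqrt{\frac{2B\Lambda\,\mathbf EX}n}+\frac{B\Lambda}{9n}\le\frac{\mathbf EX}2+\frac{10B\Lambda}{9n}.$$
Apply this to $\hat\lambda$ and to a minimizer of $L$ over $\mathcal H$. Since $\hat\lambda$ minimizes $\bar X$,
$$L(\hat\lambda)-L^*\le3\big(\min_{\mathcal H}L-L^*\big)+\frac{40B\Lambda}{9n}.$$
Substituting into (2) proves the theorem. ∎

### E.3 Proof of Corollary 8

Apply Theorem 5 to the point mass at one trajectory $\tau$, with $\gamma=1$. The minimizer ranks each $a_t$ strictly first. By Theorem 1, it is unique up to a constant at each step. The loss $\ell_0$ is invariant under relabeling the actions separately at each step. So, up to those constants, the minimizer is $\lambda_t=\alpha_te_{a_t}$, where $\alpha_t>0$ does not depend on $\tau$.

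Let $\pi^*$ be the policy followed by the support of $q$. The scores $\lambda(s,\cdot)=\alpha_te_{\pi^*(s)}$, for $s\in\mathcal S_t$, minimize the loss on every trajectory in that support. Every minimizer of $L$ must therefore do the same. Since $\mathcal H$ contains one, $\hat\lambda$ minimizes the loss on each sampled trajectory. Thus all $n$ samples follow $\pi_{\hat\lambda}$.

Here $Z=J^*$. By (1), a fixed policy with $J(\pi)<(1-\epsilon)J^*$ is followed by all $n$ samples with probability at most $e^{-\epsilon n}$. A union bound over $\mathcal H$ completes the proof. ∎
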